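\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\title{Dropping Linearity Reconciles On- and Off-Manifold\\ Value Functions for Shapley Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Shapley explanation starts from a value function, which says what a model predicts from a subset of its features. Off-manifold value functions give no credit to features that the model ignores, but can be manipulated by changing the model where there is little data. On-manifold value functions resist this in mean square, but credit ignored features. Yeh et al.\ (2022) asked for a value function with both virtues. We show that the obstacle is linearity in the model. Call a value function faithful if it reads only the features in the coalition, explains the model's own output, and satisfies the dummy axiom. On Gaussian data with condition number $K$, every linear faithful value function amplifies some perturbation of the model by a factor $\exp(I/(8K))$, where $I$ is the mutual information between the coalition and its complement. This is exponential in the dimension even for a weakly correlated Markov chain. We then construct a nonlinear faithful value function that amplifies no perturbation by more than $\sqrt{1+4K}$, in any dimension. It is an average of iterated conditional expectations, with weights given by a convex program. The construction works on every distribution that admits any robust faithful value function. It is optimal up to a constant factor on every graphical model of bounded chromatic number.
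\end{abstract}

\section{Introduction}

To explain a prediction $f(x)$ with Shapley values, one must first assign a value to each coalition $S$ of features \citep{lundberg}. There are two standard ways to do so. An \emph{off-manifold} value function fills in the missing features without regard to those that are present. A feature that the model ignores then contributes nothing. However, the model is evaluated on unrealistic inputs, and its owner can control the explanation by editing it there \citep{slack}. An \emph{on-manifold} value function draws the missing features from their conditional distribution \citep{frye}. Rare inputs then have little effect on typical explanations, but an ignored feature earns credit by being correlated with a used one \citep{sundararajan,janzing}. This dilemma has been read as a choice to be made for each application \citep{chen}, and as an argument against Shapley explanations \citep{kumar}.

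\citet{yeh} proposed to resolve it by placing axioms, including robustness, on the value function itself. Their solution, JBshap, multiplies the model by the data density $p$. It therefore explains $fp$ and not $f$, and it can credit a feature that $f$ ignores \citep{taufiq}. The question remains for the model itself: can a value function explain $f$, give ignored features nothing, and change little whenever $f$ changes little on the data?

All of the value functions above are linear in $f$, and linearity is the first axiom of \citet{yeh}. We show that the answer turns on this axiom.
\begin{itemize}
\item \textbf{With linearity, the answer is no.} Every linear value function that has the first two properties is exponentially manipulable on ordinary dependent data (Theorem~\ref{thm:lower} and Corollary~\ref{cor:ising}). No choice of baseline, imputation rule or signed reweighting avoids this.
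\item \textbf{Without linearity, the answer is yes.} We construct a value function, CES-Adaptive, with all three properties (Theorem~\ref{thm:upper}). Its robustness constant is independent of the dimension for well-conditioned Gaussians and for high-temperature Ising models (Proposition~\ref{prop:tau}).
\item \textbf{The construction is close to the best possible.} It applies whenever any solution exists. On a graphical model with chromatic number $\chi$, it is within a factor $5\chi$ of the optimum (Theorem~\ref{thm:optimal}).
\end{itemize}
For example, let the $d$ features be a stationary Gaussian Markov chain in which neighbors have correlation $1/2$. Every linear solution amplifies some perturbation by $e^{\Omega(d)}$. CES-Adaptive amplifies none by more than $6.1$.

CES-Adaptive is defined by a convex program of exponential size. We also give a variant that needs only polynomially many conditional samples, at the price of a factor $O(\sqrt d)$ in the robustness bound (Proposition~\ref{prop:threshold}).

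\section{Related Work}

The closest works are \citet{yeh} and \citet{taufiq}. The latter restrict interventions to a set that represents the data manifold. The result is linear in the model, and it violates the dummy axiom in general because the restriction couples the features. We measure robustness in $L^2(p)$, following \citet{miroshnikov}, who show that conditional explanations are bounded operators in this norm and that marginal ones can be unbounded. \citet{lin} bound the sensitivity of the common removal rules, and \citet{anders} study off-manifold manipulation of gradient explanations. These results concern particular methods, whereas our lower bounds cover all linear faithful value functions. That class includes those obtained from functional ANOVA decompositions for dependent inputs \citep{stone,hooker,idrissi}. Other impossibility theorems for attribution concern different goals, such as inferring counterfactual behavior \citep{bilodeau} or ranking collinear features \citep{caraker}.

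Our construction borrows three ideas. The first is to make the features independent by conditioning on an auxiliary variable, as in data augmentation \citep{liu} and in the work of \citet{bb} on spin systems. The second is the orthogonal decomposition of \citet{hoeffding}. The third is to replace a discontinuous selection by a proximal map, in the spirit of \citet{lasry} and of firm shrinkage \citep{gao}. To our knowledge, no separation between linear and nonlinear value functions was known.

\section{Value Functions and Their Axioms}

\subsection{Problem Definition}

Let $X=(X_1,\dots,X_d)\sim p$, with each feature taking values in a standard Borel space. A model is a function $f\in L^2(p)$, and $\|f\|^2=\E f(X)^2$. For $S\subseteq[d]$ with complement $\bar S$, let $V_S\subseteq L^2(p)$ be the space of functions of $x_S$. The orthogonal projection onto $V_S$ is $E_Sf=\E[f(X)\mid X_S]$. We write $-i$ for $[d]\setminus\{i\}$, and say that $f$ \emph{ignores} feature $i$ if $f\in V_{-i}$.

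A \emph{value function} is a family of maps $v_S:L^2(p)\to L^2(p)$, not necessarily linear. The number $v_Sf(x)$ is the value of the coalition $S$ at the explicand $x$. The Shapley value of feature $i$ is
\[
\phi_i(f)=\sum_{S\not\ni i}\frac{|S|!\,(d-|S|-1)!}{d!}\,\bigl(v_{S\cup i}f-v_Sf\bigr).
\]
We use the following axioms.
\begin{enumerate}
\item \textbf{Locality (Loc.):} $v_Sf\in V_S$. The value of a coalition does not read the other features of the explicand. This is the usual meaning of removing features \citep{covert}.
\item \textbf{Efficiency (Eff.):} $v_{[d]}f=f$ and $v_\emptyset f=\E f$.
\item \textbf{Dummy (Dum.):} if $f$ ignores $i$, then $v_{S\cup i}f=v_Sf$ for all $S$.
\item \textbf{$T$-Robustness (Rob.):} $\|v_Sf-v_Sg\|\le T\|f-g\|$ for all $S$, $f$ and $g$.
\item \textbf{Linearity (Lin.):} each $v_S$ is linear.
\end{enumerate}
We call $v$ \emph{faithful} if it satisfies (Loc.), (Eff.) and (Dum.). We write $T_S(v)$ for the Lipschitz constant of $v_S$, and $T(v)=\max_ST_S(v)$. A rule that distinguishes between models that agree almost surely has $T=\infty$, so nothing is lost by working in $L^2(p)$. Applying (Dum.) repeatedly shows that a faithful $v$ satisfies
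\begin{equation}\label{eq:basic}
f\in V_B\ \Longrightarrow\ v_Sf=v_{S\cap B}f\in V_{S\cap B},
\qquad\text{and}\qquad
f\in V_S\ \Longrightarrow\ v_Sf=f .
\end{equation}

Under (Rob.), changing a model by at most $1$ on a set of probability $\epsilon$ moves each value by at most $T\sqrt\epsilon$ in root mean square. \citet{yeh} use a pointwise bound, $T\sup|f-g|p$. For a value function that explains $f$ itself, the coalition $[d]$ alone forces $T\ge1/p(x)$ in that bound. This is exponentially large even for independent fair bits, which is why we use the mean-square version.

\subsection{Existing Value Functions}

The conditional expectation value function (CES) is $v_S=E_S$. It satisfies every axiom except (Dum.), with $T=1$. The marginal value function (RBshap) is $v_Sf(x)=\E f(x_S,X_{\bar S})$. It satisfies every axiom except (Rob.).

\citet{yeh} also require \emph{set relevance}, which says that $v_Sf(x)$ depends on $f$ only through $f(x_S,\cdot)$. We cannot keep this axiom either, because it implies linearity. Indeed, take finite features with full support and argue as in their uniqueness proof. Set relevance lets us replace $f$ by the model $f(x_S,\cdot)$, which ignores $S$. Then \eqref{eq:basic} and (Eff.) show that $v$ is RBshap.

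\section{Issues of Linear Value Functions}\label{sec:lower}

\subsection{Gaussian Features: Sensitivity Exponential in the Mutual Information}

\begin{theorem}\label{thm:lower}
Let $p$ be Gaussian with a covariance matrix of condition number $K<\infty$. Every linear faithful value function satisfies, for every coalition $S$,
\[
T_S(v)\ \ge\ \exp\Bigl(\frac{I(X_S;X_{\bar S})}{8K}\Bigr),
\]
where $I$ is the mutual information in nats.
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}. The idea is that $v_S$ must preserve an interaction among features of $S$, but cannot create that interaction from a term that ignores one of them. Terms of the second kind can use the features outside $S$ as proxies, and together they nearly cancel the interaction on the data. A linear rule has to treat the terms one at a time, so it cannot see the cancellation.

For a stationary Gaussian Markov chain with neighbor correlation $\rho\in(0,1)$, we have $K\le(\frac{1+\rho}{1-\rho})^2$. The information $I(X_S;X_{\bar S})$ is at least a constant times the number of adjacent pairs that $S$ separates, by \eqref{eq:cut}. So $T_S(v)=e^{\Omega(d)}$ for almost all coalitions, however small the fixed value of $\rho$ is.

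\subsection{Graphical Models: Attacks on Rare Sets}

The phenomenon does not need Gaussian data or unbounded perturbations.

\begin{proposition}\label{prop:pairs}
Let $a_1,\dots,a_n\in S$ and $b_1,\dots,b_n\notin S$ be distinct features, and let $W=S\setminus\{a_1,\dots,a_n\}$. Suppose that the pairs $(X_{a_j},X_{b_j})$ are independent given $X_W$. Suppose also that $\alpha_j\in V_{W\cup a_j}$ and $\beta_j\in V_{W\cup b_j}$ satisfy, for some $r\in(0,1)$,
\[
\E[\alpha_j\mid X_W]=0,\qquad \E[\alpha_j^2\mid X_W]=\E[\beta_j^2\mid X_W]=1,\qquad \E[\alpha_j\beta_j\mid X_W]\ge r .
\]
Then every linear faithful value function has $T_S(v)\ge(1-r^2)^{-n/2}$.

If the $\alpha_j$ and $\beta_j$ take values in $\{\pm1\}$, there is a single perturbation $u$, with $|u|\le1$ and $\Pr(u\ne0)\le e^{-r^2n/8}$, such that $\|v_Su\|\ge1-e^{-r^2n/8}$ for every such value function.
\end{proposition}

The second part applies to the Gaussian Markov chain. Take $\alpha_j,\beta_j$ to be the signs of two adjacent, conditionally centered features whose outer neighbors lie in $W$. An attack of the kind found by \citet{slack} thus defeats all linear faithful value functions at once.

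\begin{corollary}\label{cor:ising}
Let $p(x)\propto\exp(\frac12x^\top Jx+\mu^\top x)$ on $\{\pm1\}^d$, where $J$ is symmetric with zero diagonal. Suppose that each row of $J$ has between $1$ and $\Delta$ nonzero entries, that these have absolute values in $[j_0,j_1]$ with $j_0>0$, and that $|\mu_i|\le j_1$. There is $c=c(\Delta,j_0,j_1)>0$ such that, for large $d$, every linear faithful value function has $T_S(v)\ge e^{cd}$ for all but a fraction $e^{-cd}$ of the coalitions.
\end{corollary}

\subsection{Structural Zeros: No Robustness at All}

The bounds above concern the value function, and the perturbation depends on the coalition. They do not exclude cancellation in the exact Shapley average. On some distributions, however, linearity ruins the Shapley values as well.

\begin{example}\label{ex:zeros}
Let $X$ be uniform on the $18$ points of $\{0,1,2\}^3$ that have exactly two equal coordinates, and let $e_{ij}=\one[x_i=x_j]$. The function $u=e_{12}+e_{13}+e_{23}-1$ vanishes on the data. Take any linear rule, defined for models on the whole cube, that satisfies (Loc.), (Eff.) and (Dum.) at the data points. Then $\phi_1(e_{23})=\phi_1(1)=0$, and $\phi_1(e_{1j})$ is $e_{1j}/2$ plus a sum of functions of single features. So on the data, $\phi_1(u)$ is $-e_{23}/2$ plus a sum of functions of single features.

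This cannot vanish on the data: averaging over the six relabelings of $\{0,1,2\}$ makes the sum constant and fixes the nonconstant function $e_{23}$. Adding a multiple of $u$ to a model therefore changes no prediction on the data, and moves $\phi_1$ as far as we like. In Section~\ref{sec:tau} we see that a robust nonlinear solution exists for this distribution.
\end{example}

\section{A New Value Function}\label{sec:new}

An obvious nonlinear repair of CES is to condition only on those features of $S$ that the model uses. This is faithful but discontinuous, since an arbitrarily small perturbation can make the model use every feature. We need a quantitative measure of use that is Lipschitz in $f$, with no loss in the dimension. An auxiliary variable provides one.

\begin{definition}\label{def:latent}
Let $\tau\ge1$. A random variable $Z$, jointly distributed with $X$, is a \emph{$\tau$-decoupling} of $p$ if the features are independent given $Z$, and
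\begin{equation}\label{eq:tau}
\|f-E_Rf\|^2\ \le\ \tau\,c_f(R),\qquad\text{where } c_f(R)=\E\Var\bigl(f(X)\mid X_R,Z\bigr),
\end{equation}
for all $f\in L^2(p)$ and all $R\subseteq[d]$.
\end{definition}

In words, $Z$ removes the dependence between the features but leaves at least a fraction $1/\tau$ of every conditional variance. Equivalently, $\tau$ bounds the relaxation time of the sampler that alternates between $Z$ and $X$ while any subset of the features is held fixed.

The projections $\tilde E_R=\E[\,\cdot\mid X_R,Z]$ satisfy $\tilde E_R\tilde E_{R'}=\tilde E_{R\cap R'}$. Hence $f$ has an orthogonal Hoeffding decomposition $f=\sum_A\tilde f_A$, where $\tilde f_A=\sum_{R\subseteq A}(-1)^{|A\setminus R|}\tilde E_Rf$, and $\tilde E_Rf=\sum_{A\subseteq R}\tilde f_A$. For nonempty $A\subseteq[d]$, let $s_A(f)=(\E\tilde f_A^2)^{1/2}$. By orthogonality and the triangle inequality,
\begin{equation}\label{eq:s}
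\sum_{A\not\subseteq R}s_A(f)^2=c_f(R),
\qquad
\sum_A\bigl(s_A(f)-s_A(g)\bigr)^2\le\|f-g\|^2 .
\end{equation}
If $f$ ignores $i$, then $c_f(-i)=0$, so $s_A(f)=0$ for every $A\ni i$.

\begin{definition}[CES-Adaptive]\label{def:adaptive}
Fix a $\tau$-decoupling. Given $f$ and $S$, let $h\in L^2(p)$ and the real vector $\sigma=(\sigma_A)_{A\neq\emptyset}$ be the unique minimizers of the strongly convex function
\begin{equation}\label{eq:program}
\|h-f\|^2+\sum_A\bigl(\sigma_A-2\sqrt\tau\,s_A(f)\bigr)^2
+\max_{R\subseteq[d]}\Bigl\{\|h-E_{S\cap R}h\|^2+\sum_{A\subseteq R}\sigma_A^2\Bigr\}.
\end{equation}
The CES-Adaptive value function is $v_Sf=2h-f$.
\end{definition}

\begin{theorem}\label{thm:upper}
For every distribution with a $\tau$-decoupling, CES-Adaptive has the following properties.
\begin{enumerate}
\item[(a)] It is faithful, and $T(v)\le\sqrt{1+4\tau}$.
\item[(b)] For each $f$ and $S$ there is a probability distribution $\pi$ on subsets of $[d]$ such that
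\[
v_Sf=\sum_{n\ge1}2^{-n}M^nf,\qquad\text{where } M=\sum_R\pi_RE_{S\cap R}.
\]
\item[(c)] We have $v_Sf=E_Sf$ whenever $\|E_Sf-E_{S\cap R}f\|^2\le\tau c_f(R)$ for all $R$. This holds for every $f$ and $S$ if the features are independent.
\item[(d)] We have $v_S(af+b)=a\,v_Sf+b$ for all real $a$ and $b$.
\end{enumerate}
\end{theorem}

Part (b) shows that CES-Adaptive is an on-manifold method. Start at the explicand. Keep a random subset of $S$, redraw the other features from their conditional distribution, and repeat this a geometric number of times. The value of $S$ is the expected output of $f$ at the final point, which has law $p$ if the explicand does. Only the distribution of the subsets depends on the model.

Part (c) says when the method departs from CES. The left side of the inequality measures how much CES relies on the features outside $R$. The right side measures how much the model relies on them. CES is changed only if the first exceeds the second for some $R$. Part (d) shows that additivity is the only part of (Lin.) that is lost.

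The resulting Shapley values sum to $f-\E f$, vanish on ignored features, and satisfy $\|\phi_i(f)-\phi_i(g)\|\le2T\|f-g\|$. Comparing $f$ with $E_{-i}f$ and with $E_Sf$ gives
\[
\|\phi_i(f)\|\le2T\|f-E_{-i}f\|,
\qquad
\|f-v_Sf\|^2\le(1+T^2)\|f-E_Sf\|^2 .
\]
So a feature that is nearly ignored gets little credit, and $v_Sf$ predicts $f$ from $x_S$ within a constant factor of the best possible error.

Symmetry can be kept as well. Choose uniformly a permutation of the features that preserves $p$, generate $Z$ from the permuted features, and append the permutation to $Z$. This is again a $\tau$-decoupling. By uniqueness of the minimizer, the value function is then equivariant under all such permutations.

\subsection{Bounding $\tau$}\label{sec:tau}

\begin{proposition}\label{prop:tau}
\leavevmode
\begin{enumerate}
\item[(a)] A Gaussian distribution with condition number $K$ has a $K$-decoupling.
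\item[(b)] An Ising model with $\theta=\lambda_{\max}(J)-\lambda_{\min}(J)<1$ and arbitrary fields has a $\frac1{1-\theta}$-decoupling.
\end{enumerate}
\end{proposition}

Part (a) covers every distribution in Theorem~\ref{thm:lower}. Part (b) covers those in Corollary~\ref{cor:ising} with $2\Delta j_1<1$.

There is also a candidate for every distribution. Partition the features into classes $C_1,\dots,C_\chi$ so that the features in each class are independent given all the features outside it. Let $\chi(p)$ be the least possible number of classes. Singletons always work, so $\chi(p)\le d$. For a Markov random field the classes of a proper coloring work, so $\chi(p)\le2$ for chains, trees, pixel grids and restricted Boltzmann machines. The \emph{coloring variable} is
\[
Z=(k,X_{\bar C_k}),\qquad k\text{ uniform on }[\chi]\text{ and independent of }X .
\]
The features are independent given $Z$.

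In Example~\ref{ex:zeros}, take singleton classes. Each slice of the support on which $x_R$ is fixed is connected under changes of a single feature. So $c_f(R)=0$ implies $f\in V_R$. The space of models has finite dimension, so \eqref{eq:tau} holds with a finite $\tau$.

\subsection{Optimality}

Let $T^*(p)$ be the infimum of $T(v)$ over all faithful value functions, linear or not.

\begin{theorem}\label{thm:optimal}
\leavevmode
\begin{enumerate}
\item[(a)] We have $T^*(p)<\infty$ if and only if $p$ has a $\tau$-decoupling for some finite $\tau$. In that case the coloring variable is a decoupling with $\tau=4\chi(p)^2T^*(p)^2$, and the corresponding CES-Adaptive value function satisfies
\[
T(v)\le5\,\chi(p)\,T^*(p).
\]
\item[(b)] If $p$ is Gaussian and its correlation matrix has condition number $K$, then
\[
\tfrac12K^{1/4}\ \le\ T^*(p)\ \le\ \sqrt{1+4K}.
\]
For $d=2$, the lower bound improves to $\frac12\sqrt K$.
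\end{enumerate}
\end{theorem}

A family of Gaussian distributions therefore admits uniformly robust faithful value functions exactly when its correlation matrices are uniformly well conditioned. By Theorem~\ref{thm:lower}, linear ones also need the mutual information across every split of the features to stay bounded.

\subsection{A Version That Is Cheap to Compute}

A simpler rule already replaces exponential sensitivity by polynomial sensitivity. It needs no knowledge of $Z$ or $\tau$.

\begin{definition}[CES-Threshold]
Let $r_i=\|f-E_{-i}f\|$ and $\delta=\max_{i\notin S}r_i$, with $\delta=0$ if $S=[d]$. For $i\in S$, let $t_i=\min(1,r_i/\delta)$, read as $\one[r_i>0]$ when $\delta=0$. The CES-Threshold value function is
\[
v_Sf=\int_0^1E_{\{i\in S\,:\,t_i>u\}}f\,du .
\]
\end{definition}

This rule does not condition on features that matter less than a random fraction of the most important missing feature. The integral is a vector-valued Lov\'asz extension \citep{lovasz}.

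\begin{proposition}\label{prop:threshold}
If $p$ has a $\tau$-decoupling, then CES-Threshold is faithful and $T(v)\le1+4\sqrt{d\tau}$. Replacing the $r_i$ by nonnegative estimates with errors at most $\epsilon$ changes each $v_Sf$ by at most $4\sqrt{d\tau}\,\epsilon$ in norm.
\end{proposition}

We have $r_i^2=\frac12\E(f(X)-f(X^{(i)}))^2$, where $X^{(i)}$ redraws feature $i$ given the others. For a model with values in $[0,1]$, Hoeffding's inequality gives all the $r_i$ to accuracy $\epsilon$, with probability $1-\eta$, from $O(d\epsilon^{-4}\log(2d/\eta))$ evaluations. The estimate for an ignored feature is exactly zero. After this step, which is done once per model, each Monte Carlo sample costs one conditional draw and one evaluation, as it does for CES.

\section{Conclusion}

The conflict between faithfulness and robustness is unavoidable for linear value functions, and it grows exponentially with the amount of dependence. Once additivity is given up, both can be had with constants that do not depend on the dimension, on the same distributions. Our guarantees hold in mean square over the explicand and assume access to the conditional distributions. We leave two questions open: whether the dimension-free bound can be attained in polynomial time, and whether the factor $\chi(p)$ in Theorem~\ref{thm:optimal} can be removed.

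\appendix

\section{Proofs}\label{sec:proofs}

We use four standard facts. The first three can be found in \citet{janson}, and the last is due to \citet{bl}.
\begin{itemize}
\item[(F1)] The Wick product ${:}\xi_1\cdots\xi_n{:}$ of centered jointly Gaussian variables is a polynomial in them, and is symmetric and multilinear. Wick products of different degrees are orthogonal, and
$\langle{:}\xi_1\cdots\xi_n{:},{:}\eta_1\cdots\eta_n{:}\rangle=\per(\E\xi_i\eta_j)_{i,j}$, where $\per$ is the permanent. Wick products of the $X_i$ with $i\in B$ span a dense subspace of $V_B$.
\item[(F2)] If $m$ is a circular complex Gaussian vector with $\E mm^*=C$, then $\E\prod_{a\in A}|m_a|^2=\per C_{AA}$.
\item[(F3)] The maximal correlation between two jointly Gaussian vectors is attained by linear functions.
\item[(F4)] If a probability density $e^{-U}$ has $\nabla^2U\succeq a\,\Id$ with $a>0$, then $\Var(u)\le a^{-1}\E|\nabla u|^2$.
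\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $X$ is centered. Put $T=T_S(v)$. Since $T\ge1$ by \eqref{eq:basic}, we may also assume that $S$ and $\bar S$ are nonempty. Let $\Sigma$ be the covariance matrix, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Put
\[
Q=\Sigma^{-1},\qquad G=(\Sigma_{SS})^{-1},\qquad H=Q_{SS}-G=Q_{S\bar S}(Q_{\bar S\bar S})^{-1}Q_{\bar SS}\succeq0 .
\]

\paragraph{Step 1: an inequality between permanents.}
Let $Y=QX$ and $Y'=GX_S$. For $a\in S$, we have $\E Y_aX_i=\one[a=i]$ for all $i$, and $\E Y'_aX_i=\one[a=i]$ for $i\in S$. Fix $A\subseteq S$ of size $n$, and let
\[
f={:}\prod_{a\in A}Y_a{:}\,,\qquad g={:}\prod_{a\in A}Y'_a{:}\,.
\]
By (F1), $\|f\|^2=\per Q_{AA}$ and $\|g\|^2=\per G_{AA}$. A permanent with a zero row vanishes, so (F1) also gives $f\perp V_{-a}$ and $g\perp V_{S\setminus a}$ for each $a\in A$.

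We claim that $\langle v_Su,g\rangle=\langle u,f\rangle$ for every $u={:}X_{i_1}\cdots X_{i_n}{:}$. If $\{i_1,\dots,i_n\}=A$, then $v_Su=u$ by \eqref{eq:basic}, and both sides equal $1$. Otherwise $u$ ignores some $a\in A$. Then $v_Su\in V_{S\setminus a}$ by \eqref{eq:basic}, and both sides equal $0$.

The function $f$ is a linear combination of such $u$. By linearity, $\|f\|^2=\langle v_Sf,g\rangle\le T\|f\|\|g\|$. Therefore
\begin{equation}\label{eq:per}
\per Q_{AA}\le T^2\per G_{AA}\qquad\text{for all }A\subseteq S .
\end{equation}

\paragraph{Step 2: summing over $A$.}
Let $z=\lambda_{\min}/2$ and $C_t=z(G+tH)$ for $t\in[0,1]$. Then $0\prec C_t\preceq\Id/2$. Let $m=\xi+\mathrm{i}\eta$, where $\xi$ and $\eta$ are independent $N(0,C_t/2)$ vectors. Put $w(m)=\sum_{a\in S}\log(1+|m_a|^2)$. By (F2),
\[
\Phi(t):=\E e^{w(m)}=\sum_{A\subseteq S}z^{|A|}\per(G+tH)_{AA}.
\]
So \eqref{eq:per} gives $\Phi(1)\le T^2\Phi(0)$.

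The planar Laplacian of $\log(1+|m_a|^2)$ is $4(1+|m_a|^2)^{-2}$. Differentiating a Gaussian expectation with respect to the covariance thus gives
\[
\Phi'(t)=\frac z4\,\E\Bigl[e^{w}\Bigl(\nabla_\xi w^\top H\nabla_\xi w+\nabla_\eta w^\top H\nabla_\eta w+\sum_{a\in S}\frac{4H_{aa}}{(1+|m_a|^2)^2}\Bigr)\Bigr].
\]
The first two terms are nonnegative. Let $\nu_t$ be the law of $m$ reweighted by $e^w/\Phi(t)$. By Jensen's inequality,
\begin{equation}\label{eq:logder}
(\log\Phi)'(t)\ \ge\ z\sum_{a\in S}\frac{H_{aa}}{(1+\E_{\nu_t}|m_a|^2)^2}.
\end{equation}
Up to a constant, the negative log density of $\nu_t$ is $\xi^\top C_t^{-1}\xi+\eta^\top C_t^{-1}\eta-w$. The quadratic part has Hessian at least $4\,\Id$, and $\nabla^2w\preceq2\,\Id$. By (F4), each real coordinate has variance at most $1/2$ under $\nu_t$. Its mean is zero by symmetry, so $\E_{\nu_t}|m_a|^2\le1$. Integrating \eqref{eq:logder} over $t$ gives
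\[
2\log T\ \ge\ \frac z4\tr H=\frac{\lambda_{\min}}8\tr H .
\]

\paragraph{Step 3: mutual information.}
The covariance of $X_S$ given $X_{\bar S}$ is $(Q_{SS})^{-1}$. Hence
\[
I(X_S;X_{\bar S})=\tfrac12\log\det(\Sigma_{SS}Q_{SS})=\tfrac12\log\det(\Id+\Sigma_{SS}H)\le\tfrac12\lambda_{\max}\tr H .
\]
With Step 2, this gives $\log T\ge I(X_S;X_{\bar S})/(8K)$. \qed

\medskip
We also record the reverse estimate used for Markov chains. The eigenvalues of $\Sigma_{SS}Q_{SS}$ lie in $[1,K]$, where $\log x\ge(x-1)/K$. So
\begin{equation}\label{eq:cut}
I(X_S;X_{\bar S})\ \ge\ \frac{\lambda_{\min}}{2K}\tr H\ \ge\ \frac{\lambda_{\min}^2}{2K}\sum_{a\in S,\,b\notin S}Q_{ab}^2 .
\end{equation}
For the chain with unit variances, $|Q_{i,i+1}|=\rho/(1-\rho^2)$ and $\lambda_{\min}\ge\frac{1-\rho}{1+\rho}$.

\subsection{Proof of Proposition~\ref{prop:pairs}}

For $B\subseteq[n]$, let $u_B=\prod_{j\in B}\beta_j\prod_{j\notin B}\alpha_j$. By conditional independence, each $u_B$ has norm $1$. The function $u_\emptyset$ lies in $V_S$. It is orthogonal to each $V_{S\setminus a_j}$, because $\E[\alpha_j\mid X_{S\setminus a_j}]=0$. If $j\in B$, then $u_B$ ignores $a_j$, so $v_Su_B\in V_{S\setminus a_j}$ by \eqref{eq:basic}. For any $u=\sum_B\gamma_Bu_B$, linearity now gives
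\begin{equation}\label{eq:coef}
\|v_Su\|\ \ge\ \langle v_Su,u_\emptyset\rangle=\gamma_\emptyset .
\end{equation}
For $u=\prod_j(\alpha_j-r\beta_j)$, we have $\gamma_\emptyset=1$ and $\|u\|^2\le(1-r^2)^n$. This proves the first claim.

For the second, define $\psi(e)=\one[\sum_je_j\le rn/2]$ on $\{\pm1\}^n$, and let
\[
u=u_\emptyset\,\psi(\alpha_1\beta_1,\dots,\alpha_n\beta_n).
\]
Since $u_\emptyset\prod_{j\in B}\alpha_j\beta_j=u_B$, the function $u$ has the form above, with $\gamma_B$ the Fourier coefficients of $\psi$. In particular, $\gamma_\emptyset$ is the mean of $\psi$ under uniform signs. This is at least $1-e^{-r^2n/8}$ by Hoeffding's inequality. Given $X_W$, the signs $\alpha_j\beta_j$ are independent with means at least $r$. The same inequality gives $\Pr(u\ne0)\le e^{-r^2n/8}$. Now apply \eqref{eq:coef}. \qed

\subsection{Proof of Corollary~\ref{cor:ising}}

The interaction graph has at least $d/2$ edges and degrees at most $\Delta$. We can therefore greedily choose $c_1d$ edges $(a,b)$ whose closed neighborhoods are disjoint, with $c_1=c_1(\Delta)>0$. Call a chosen edge \emph{split} if $b$ is the only vertex of its closed neighborhood that lies outside $S$. For uniformly random $S$, the chosen edges are split independently, each with probability at least $2^{-2\Delta}$. By a Chernoff bound, $n=\Omega(d)$ of them are split, except with probability $e^{-\Omega(d)}$.

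Apply Proposition~\ref{prop:pairs} to the split edges. All their outer neighbors lie in $W$, so the pairs are independent given $X_W$. Each pair follows a two-spin Ising law with coupling of absolute value in $[j_0,j_1]$ and fields bounded by $\Delta j_1$. Its correlation has the sign of the coupling. By compactness, the absolute value of the correlation is at least some $r=r(\Delta,j_0,j_1)>0$. Take $\alpha_j$ and $\beta_j$ to be the conditionally standardized spins, with $\beta_j$ multiplied by the sign of the coupling. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $y=(h,\sigma)$ and $F=(f,2\sqrt\tau\,s(f))$. These are elements of the Hilbert space $L^2(p)\oplus\mathbb R^{2^d-1}$. Let $N^S_R$ be the orthogonal projection that acts on $h$ as $E_{S\cap R}$ and multiplies $\sigma_A$ by $\one[A\not\subseteq R]$. Put
\[
q^S_R(y)=\|y-N^S_Ry\|^2=\|h-E_{S\cap R}h\|^2+\sum_{A\subseteq R}\sigma_A^2,
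\qquad \Psi_S=\max_Rq^S_R .
\]
The program \eqref{eq:program} minimizes $\|y-F\|^2+\Psi_S(y)$, and the convex function $\Psi_S$ does not depend on $f$.

The subdifferential of a maximum of finitely many smooth convex functions is the convex hull of the gradients of those that attain it \citep{bauschke}. So $y$ is the minimizer if and only if there is a probability distribution $\pi$ such that
\begin{equation}\label{eq:kkt}
2y-F=\sum_R\pi_RN^S_Ry,
\qquad\text{and}\qquad
q^S_R(y)=\Psi_S(y)\ \text{ whenever }\pi_R>0 .
\end{equation}
With $M=\sum_R\pi_RE_{S\cap R}$, the first condition reads
\begin{equation}\label{eq:components}
2h-f=Mh,
\qquad
\Bigl(2-\sum_{R\not\supseteq A}\pi_R\Bigr)\sigma_A=2\sqrt\tau\,s_A(f).
\end{equation}

\paragraph{Part (b) and locality.}
Since $\|M\|\le1$, we have $v_Sf=Mh=M(2\,\Id-M)^{-1}f=\sum_{n\ge1}2^{-n}M^nf$. The range of $M$ lies in $V_S$, which gives (Loc.). For $S=\emptyset$ we have $M=E_\emptyset$, so $v_\emptyset f=\E f$.

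\paragraph{Part (c) and efficiency.}
Take $\pi_{[d]}=1$, $h=(f+E_Sf)/2$ and $\sigma=\sqrt\tau\,s(f)$. These satisfy \eqref{eq:components}. Since $E_Sh=E_Sf$, Pythagoras' theorem and \eqref{eq:s} give
\[
q^S_R(y)-q^S_{[d]}(y)=\|E_Sf-E_{S\cap R}f\|^2-\tau c_f(R).
\]
Under the hypothesis of (c), this is at most zero for all $R$. Then \eqref{eq:kkt} holds, and $v_Sf=E_Sf$.

For $S=[d]$, the hypothesis is \eqref{eq:tau}, so $v_{[d]}f=f$. This completes (Eff.). For independent features we have $E_Sf-E_{S\cap R}f=E_S(f-E_Rf)$, so the hypothesis follows from \eqref{eq:tau} for every $S$.

\paragraph{Dummy.}
Suppose that $f$ ignores $i\notin S$, and let $S'=S\cup i$. Let $(y,\pi)$ satisfy \eqref{eq:kkt} for $S'$. We show that the same pair satisfies \eqref{eq:kkt} for $S$.

For $A\ni i$ we have $s_A(f)=0$, so $\sigma_A=0$ by \eqref{eq:components}. For every $R$, this and Pythagoras' theorem give, respectively,
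\[
q^S_R(y)=q^{S'}_{R\setminus i}(y),
\qquad
q^S_R(y)=q^{S'}_R(y)+\|E_{S'\cap R}h-E_{S\cap R}h\|^2 .
\]
The first identity shows that $\Psi_S(y)\le\Psi_{S'}(y)$. Now let $\pi_R>0$, so that $q^{S'}_R(y)=\Psi_{S'}(y)$. The second identity then forces both $q^S_R(y)=\Psi_S(y)$ and $E_{S'\cap R}h=E_{S\cap R}h$. The latter says that $N^S_Ry=N^{S'}_Ry$. Thus \eqref{eq:kkt} holds for $S$, and $v_Sf=2h-f=v_{S'}f$.

\paragraph{Robustness.}
Let two models $f,f'$ give the vectors $F,F'$ and the minimizers $y,y'$. Put $a=y-y'$ and $b=(F-y)-(F'-y')$. We have $2(F-y)\in\partial\Psi_S(y)$ and $2(F'-y')\in\partial\Psi_S(y')$. Subdifferentials are monotone, so $\langle a,b\rangle\ge0$. The first component of $a-b$ is $v_Sf-v_Sf'$. Using \eqref{eq:s},
\[
\|v_Sf-v_Sf'\|^2\le\|a-b\|^2\le\|a+b\|^2=\|F-F'\|^2\le(1+4\tau)\|f-f'\|^2 .
\]
This completes part (a).

\paragraph{Part (d).}
For real $a$ and $b$, we have $s(af+b)=|a|\,s(f)$. If $(h,\sigma)$ and $\pi$ satisfy \eqref{eq:kkt} for $f$, then $(ah+b,|a|\sigma)$ and $\pi$ satisfy it for $af+b$. \qed

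\subsection{Proof of Proposition~\ref{prop:tau}}

\paragraph{Part (a).}
Assume that $X$ is centered. Write $X=Z+\sqrt{\lambda_{\min}}\,\xi$, where $Z\sim N(0,\Sigma-\lambda_{\min}\Id)$ and $\xi\sim N(0,\Id)$ are independent. The features are independent given $Z$. Given $X_R$, the pair $(X_{\bar R},Z)$ is jointly Gaussian, and
\[
\Cov(X_{\bar R}\mid X_R)\preceq\lambda_{\max}\Id,\qquad \Cov(X_{\bar R}\mid X_R,Z)=\lambda_{\min}\Id .
\]
So $Z$ explains at most a fraction $1-1/K$ of the conditional variance of any linear function of $X_{\bar R}$. By (F3), the same holds for every square-integrable function of $X_{\bar R}$. Averaging over $X_R$ gives \eqref{eq:tau} with $\tau=K$.

\paragraph{Part (b).}
We follow the argument of \citet{bb}. Let $B=(J-\lambda_{\min}(J)\Id)^{1/2}$, so that $B^2\preceq\theta\,\Id$. Let $Z=BX+\xi$, with $\xi\sim N(0,\Id)$ independent of $X$. The joint density of $(X,Z)$ is proportional to $\exp(-|z|^2/2+(Bz+\mu)^\top x)$, so the features are independent given $Z$.

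Fix $X_R$. Up to an affine function, the negative log density of $Z$ is $|z|^2/2-\sum_{i\notin R}\log\cosh\bigl((Bz+\mu)_i\bigr)$. Its Hessian is at least $(1-\theta)\Id$. Let $u(z)=\E[f\mid X_R,Z=z]$. Then $\nabla u=B\Cov(f,X\mid X_R,Z=z)$. The spins are conditionally independent with variances at most $1$, so Bessel's inequality gives $|\nabla u|^2\le\theta\Var(f\mid X_R,Z=z)$. By (F4) and the law of total variance,
\[
\Var(f\mid X_R)\le\Bigl(1+\frac\theta{1-\theta}\Bigr)\E\bigl[\Var(f\mid X_R,Z)\bigm|X_R\bigr].
\]
Averaging over $X_R$ gives \eqref{eq:tau} with $\tau=1/(1-\theta)$. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

\paragraph{Part (a).}
A decoupling gives $T^*<\infty$ by Theorem~\ref{thm:upper}. Conversely, let $v$ be faithful with $T=T(v)<\infty$. For $D\subseteq[d]$, the model $E_{\bar D}f$ ignores every feature in $D$, so $v_S$ and $v_{S\setminus D}$ agree on it. Applying (Rob.) twice gives
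\[
\|v_Sf-v_{S\setminus D}f\|\le2T\|f-E_{\bar D}f\| .
\]
Fix $R$ and put $D_k=C_k\setminus R$. For the coloring variable, $c_f(R)=\frac1\chi\sum_k\|f-E_{\bar D_k}f\|^2$. Pass from $[d]$ to $R$ by removing $D_1,\dots,D_\chi$ in turn. Since $v_{[d]}f=f$ and $v_Rf\in V_R$,
\[
\|f-E_Rf\|\le\|f-v_Rf\|\le2T\sum_{k=1}^\chi\|f-E_{\bar D_k}f\|\le2T\chi\sqrt{c_f(R)} .
\]
Taking the infimum over $v$ gives \eqref{eq:tau} with $\tau=4\chi^2(T^*)^2$. Since $T^*\ge1$, Theorem~\ref{thm:upper} bounds the robustness constant of CES-Adaptive by $\sqrt{1+16\chi^2(T^*)^2}\le5\chi T^*$.

\paragraph{Part (b).}
Standardizing the features does not change the spaces $V_S$. So we may assume that $X$ is centered and that $\Sigma$ is its correlation matrix. The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:tau}.

Let $v$ be faithful with $T=T(v)$. For $a\in\mathbb R^d$, put $\ell_S=\sum_{i\in S}a_iX_i$. By \eqref{eq:basic} and (Eff.), $v_S\ell_S=\ell_S$ and $v_S(-\ell_{\bar S})=0$. Hence
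\begin{equation}\label{eq:uncond}
\|\ell_S\|\le T\|\ell_{[d]}\| .
\end{equation}
Changing the signs of any of the $a_i$ therefore changes $\|\ell_{[d]}\|$ by a factor of at most $2T$, in either direction. The average of $\|\ell_{[d]}\|^2$ over all sign changes is $|a|^2$. So the eigenvalues of $\Sigma$ lie in $[(2T)^{-2},(2T)^2]$, and $K\le16T^4$.

For $d=2$ with correlation $\rho$, apply \eqref{eq:uncond} to $X_1-\rho X_2$ and $S=\{1\}$. This gives $T\ge(1-\rho^2)^{-1/2}=\frac{K+1}{2\sqrt K}\ge\frac12\sqrt K$. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}

By \eqref{eq:s}, we have $c_f(C)\le\sum_{i\notin C}c_f(-i)\le\sum_{i\notin C}r_i^2$ for every $C\subseteq[d]$. So \eqref{eq:tau} gives
\begin{equation}\label{eq:max}
\|f-E_Cf\|\le\sqrt{d\tau}\,\max_{i\notin C}r_i .
\end{equation}

(Loc.) and $v_\emptyset f=\E f$ are immediate. For $S=[d]$, the rule conditions on $C=\{i:r_i>0\}$, and $E_Cf=f$ by \eqref{eq:max}. If $f$ ignores $i$, then $r_i=0$. Adding $i$ to $S$ then leaves $\delta$ unchanged, and $t_i=0$. This proves (Dum.).

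For $t\in[0,1]^S$, let $L_t=\int_0^1E_{\{i\in S:t_i>u\}}\,du$, which is a linear contraction. Let $r'$ be a nonnegative vector with $|r-r'|_\infty\le\epsilon$, where $\epsilon>0$. Compute $\delta'$ and $t'$ from $r'$. We claim that
\begin{equation}\label{eq:L}
\|L_tf-L_{t'}f\|\le4\sqrt{d\tau}\,\epsilon .
\end{equation}
Since $|\delta-\delta'|\le\epsilon$, we have $|t-t'|_\infty\le\min(1,2\epsilon/\delta)$. The set $C=\{i:r_i>\delta+2\epsilon\}$ lies in $S$, and $t_i=t'_i=1$ for $i\in C$.

Split the segment from $t$ to $t'$ into finitely many pieces, on each of which the coordinates have a fixed decreasing order $i_1,i_2,\dots$ with the elements of $C$ first. For $t''$ in such a piece,
\[
L_{t''}f=\E f+\sum_jt''_{i_j}\bigl(E_{\{i_1,\dots,i_j\}}-E_{\{i_1,\dots,i_{j-1}\}}\bigr)f .
\]
The martingale differences in this sum are orthogonal. Only those with $i_j\notin C$ have varying coefficients, and their squared norms sum to $\|E_Sf-E_Cf\|^2\le\|f-E_Cf\|^2$. Adding over the pieces and using \eqref{eq:max},
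\[
\|L_tf-L_{t'}f\|\le|t-t'|_\infty\|f-E_Cf\|\le\min(1,2\epsilon/\delta)\,\sqrt{d\tau}\,(\delta+2\epsilon)\le4\sqrt{d\tau}\,\epsilon .
\]
This is \eqref{eq:L}, which is the claim about estimates.

For robustness, let $r'$ be the vector of a second model $g\neq f$. Then we may take $\epsilon=\|f-g\|$, and
\[
\|v_Sf-v_Sg\|\le\|L_tf-L_{t'}f\|+\|L_{t'}(f-g)\|\le(1+4\sqrt{d\tau})\|f-g\| .
\]
This completes the proof. \qed

\end{document}
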